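\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sera}{\textsf{SERA}}
\newcommand{\fpr}{\mathsf{FPR}}
\newcommand{\fnr}{\mathsf{FNR}}
\newcommand{\auc}{\mathsf{AUROC}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}{\mathrm{op}}

\title{On edge reconstruction from graph representations:\\ A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node representations computed by a graph neural network can reveal the edges of its input. The main theorem of Wu, Fang, Zhang, Pan, Liu and Wang (NeurIPS 2024) states that, for a linear network on a sparse random graph with Gaussian features, the similarity-based edge reconstruction attack (\sera) finds every edge and reports few non-edges. We give a short, self-contained proof. It shows that at the right threshold, the attack on an $L$-layer network returns exactly the pairs of nodes within distance $2L$, after which the error bounds are a matter of counting. One matrix inequality handles general weights, both similarity measures, and edge probabilities that depend on the features. The proof also removes an invalid step from the original argument and works under a weaker hypothesis.
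\end{abstract}

\section{Introduction}

A graph neural network (GNN) mixes the features of neighboring nodes, so nodes with similar representations tend to be close in the graph. An adversary who sees the representations can therefore guess an edge whenever a similarity score reaches a threshold. This attack, called \sera{} in \cite{wu2024}, performs well in practice \cite{duddu2020,he2021}.

Wu et al.\ \cite[Theorem 4.1]{wu2024} explain its success on graphs with $n$ nodes and expected degrees $O(\log n)$. For a sufficiently wide linear GNN of depth $L$, their theorem gives no false negatives and a false positive rate of at most $(C_2\log n)^{2L}/n$. Their proof derives four inner product estimates for identity weights, goes through them again for general weights, adds a lemma on randomly sampled node pairs, and then adapts the argument to correlation similarity.

This paper proves the whole theorem more simply, by means of the following observations.
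\begin{enumerate}[label=(\roman*)]
\item \textbf{Weights and centering belong to the features.} Both act on the feature matrix from the right, whereas aggregation acts from the left. After scaling by a Frobenius norm, the transformed features are still nearly orthonormal. No separate argument is needed for general weights or for correlation.
\item \textbf{One fact about walks suffices.} If a matrix is a product of $m$ nonnegative factors whose positive entries are at least $1/\Delta$, then its own positive entries are at least $\Delta^{-m}$. This fact controls the numerator of the similarity, its denominator, and the number of reported pairs.
\item \textbf{The output can be identified exactly.} \sera{} returns the $2L$-th power of the graph. All three performance guarantees follow from this description.
\end{enumerate}

\section{Related works}

\subsection{Edge reconstruction attacks and their analysis}

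Similarity-based attacks were developed in \cite{duddu2020,he2021}. More recent work treats reconstruction beyond homophily \cite{zhou2026} and from spectral embeddings \cite{nguyen2026}. The only earlier argument we know for Theorem~\ref{thm:main} is the one in \cite[Appendix C.1]{wu2024}. We keep its two probabilistic inputs, near-orthogonality of the features and a bound on the degrees. We also owe to it the threshold, the averaging of cross terms, and the idea that false positives come only from overlapping neighborhoods.

For general weights $W$, that argument uses positive constants with $\kappa_1\langle x,y\rangle\le\langle Wx,Wy\rangle\le\kappa_2\langle x,y\rangle$. Replacing $y$ by $-y$ shows that this holds for all $x,y$ only when $W$ is a multiple of an orthogonal matrix. Even granting the inequality, the argument ends by requiring a bound on the fourth power of the condition number where the theorem assumes one on its square, and its threshold shrinks as the condition number grows. Observation (i) makes this part unnecessary.

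\subsection{Inner products of propagated features}

The link between propagated features and walks is known in link prediction. Dong, Guo and Chawla \cite{dong2024} express expected inner products as walk counts. Qarkaxhija, Wegner and Scholtes \cite{qarkaxhija2024} split the Gram matrix into a sum over walks of length $2L$ and a term measuring the failure of orthonormality. This is the splitting used in \eqref{eq:gram} below. They also remark that near-orthogonality of random features survives a linear layer. Tadi\'c, Becker and Neville \cite{tadic2024} show that Gaussian projections preserve cosines between rows of a transition matrix. Their graph is fixed independently of the projection, whereas here it may depend on the features.

\subsection{Concentration inequalities}

The two tail bounds we need are classical, and we prove both. The degree bound is a Chernoff bound. Lemma~\ref{lem:gauss} is a Gaussian case of the Hanson--Wright inequality \cite{rudelson2013}, obtained by the usual moment generating function calculation, as in \cite{laurent2000}.

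\section{Preliminaries}

\textbf{Setup and notations.} Let $G$ be an undirected graph on a set $V$ of $n\ge2$ nodes, with adjacency matrix $A$, diagonal degree matrix $D$ and graph distance $\dist$. The rows $X_v$ of $X\in\mathbb R^{n\times d}$ are the node features. A linear GNN \cite{wu2019} of depth $L\ge1$ with a fixed invertible weight matrix $W\in\mathbb R^{d\times d}$ outputs
\[
H=P^LXW,\qquad P=(D+I)^{-1}(A+I).
\]
The matrix $P$ is stochastic: its entries are nonnegative and each row sums to one. We write $\kappa(W)=\sigma_{\max}(W)/\sigma_{\min}(W)$ for the condition number, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $J$ for a square all-ones matrix. Logarithms are natural.

\medskip\noindent
\textbf{Threat model.} The adversary sees the rows $h_v$ of $H$ and reports the pair $(u,v)$ when $\mathsf{sim}(h_u,h_v)\ge\tau$. The similarity is either $\mathsf{cos}(x,y)=\langle x,y\rangle/(\|x\|_2\|y\|_2)$ or $\mathsf{corr}$, which is the cosine after each vector has had its coordinate mean subtracted.

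The false negative rate $\fnr(\tau)$ is the fraction of pairs with $A_{uv}=1$ that are not reported. The false positive rate $\fpr(\tau)$ is the fraction of pairs with $A_{uv}=0$ that are reported. A fraction of an empty set is taken to be zero. Finally, $\auc$ is the area under the ROC curve, which plots $1-\fnr$ against $\fpr$ as $\tau$ varies.

\section{\sera{} against sparse random graphs}

We use the model of \cite{wu2024}. The features $X_v$ are independent $N(0,I_d)$ vectors. Given $X$, the edges are independent and $\{u,v\}$ is present with probability $p_{uv}$, which may depend on $X_u$ and $X_v$. The following is \cite[Theorem 4.1]{wu2024} with explicit constants. The description \eqref{eq:exact} and the last sentence are additions.

\begin{theorem}\label{thm:main}
Let $C_1>0$ and $C_2\ge\frac54C_1+10$, and put $\Delta=C_2\log n$. Suppose that
\begin{enumerate}[label=(\roman*)]
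\item almost surely, $\sum_u p_{uv}\le C_1\log n$ for every node $v$;
\item $d\ge324\,\Delta^{6L+2}\log n$;
\item $\kappa(W)^2\le\dfrac1{8\Delta^{3L}}\sqrt{\dfrac d{\log n}}$.
\end{enumerate}
Take $\tau=\frac12\Delta^{-2L}$. With probability at least $1-2/n^2$, for both $\mathsf{cos}$ and $\mathsf{corr}$ and for all $u,v\in V$,
\begin{equation}\label{eq:exact}
\mathsf{sim}(h_u,h_v)\ge\tau\quad\Longleftrightarrow\quad\dist(u,v)\le2L,
\end{equation}
and
\begin{equation}\label{eq:rates}
\fnr(\tau)=0,\qquad \fpr(\tau)\le\frac{\Delta^{2L}}n,\qquad \auc\ge1-\frac{\Delta^{2L}}n.
\end{equation}
The same holds if (ii) and (iii) are replaced by the weaker condition
\begin{equation}\label{eq:weak}
d\ge864\,\kappa(W)^2\Delta^{6L}\log n.
\end{equation}
\end{theorem}

The complete proof is in Appendix~\ref{app:proof}. The threshold does not depend on $W$, and $L$ may grow with $n$. Up to a constant, the bound on $\kappa(W)^2$ allowed by \eqref{eq:weak} is the square of the one allowed by (iii).

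\begin{remark}[Constants]
The statement in \cite{wu2024} leaves $C_1$ and $C_2$ unspecified and writes (ii) as $d\gg\Delta^{6L+2}\log n$. Here a ratio of $324$ is enough. The proof there takes $C_2=\frac32C_1$ in order to bound every degree, which requires $C_1$ to be large. Theorem~\ref{thm:main} includes that choice for all $C_1\ge40$, and it supplies a valid $C_2$ for every $C_1>0$.
\end{remark}

\begin{remark}[Fixed weights]
By conditioning, $W$ may be random and independent of $(X,A)$. The theorem is false, however, if $W$ may depend arbitrarily on $X$. To see this, fix $n$, $L$ and a graph satisfying (i). Let $z$ be the unit column vector in the direction of $\sum_vX_v$, and set $W=(I+nzz^\top)^{1/2}$. Then $\kappa(W)^2=n+1$, so (ii) and (iii) hold for large $d$. As $d\to\infty$, the law of large numbers gives $XX^\top/d\to I$. Hence $XWW^\top X^\top/d\to I+J$ and $HH^\top/d\to P^L(P^L)^\top+J$. All entries of the last limit lie in $[1,2]$, so every cosine has a limit of at least $\frac12$. At any threshold below $\frac12$, we thus have $\fpr=1$ with probability tending to one.
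\end{remark}

\section{Discussion and conclusion}

The reconstruction theorem reduces to a deterministic statement: nearly orthonormal features, averaged over a graph of small degree, reveal which pairs lie within distance $2L$. Randomness is used only to supply such features and such a graph. We have not optimized the constants, and the required dimension is still exponential in $L$. The separate results of \cite{wu2024} on dense block models and noisy aggregation are not treated here.

\begin{thebibliography}{99}

\bibitem{dong2024}
K.~Dong, Z.~Guo, and N.~V. Chawla.
Pure message passing can estimate common neighbor for link prediction.
In \emph{NeurIPS}, 2024. arXiv:2309.00976.

\bibitem{duddu2020}
V.~Duddu, A.~Boutet, and V.~Shejwalkar.
Quantifying privacy leakage in graph embedding.
In \emph{MobiQuitous}, 2020.

\bibitem{he2021}
X.~He, J.~Jia, M.~Backes, N.~Z. Gong, and Y.~Zhang.
Stealing links from graph neural networks.
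In \emph{USENIX Security Symposium}, 2021.

\bibitem{laurent2000}
B.~Laurent and P.~Massart.
Adaptive estimation of a quadratic functional by model selection.
\emph{Annals of Statistics}, 28(5):1302--1338, 2000.

\bibitem{nguyen2026}
T.~Nguyen-Cong, T.-S. Hy, and T.~N. Dinh.
Spectral embeddings leak graph topology: Theory, benchmark, and adaptive reconstruction.
arXiv:2604.21094, 2026.

\bibitem{qarkaxhija2024}
L.~Qarkaxhija, A.~E. Wegner, and I.~Scholtes.
Link prediction with untrained message passing layers.
arXiv:2406.16687, 2024.

\bibitem{rudelson2013}
M.~Rudelson and R.~Vershynin.
Hanson--Wright inequality and sub-gaussian concentration.
\emph{Electronic Communications in Probability}, 18(82):1--9, 2013.

\bibitem{tadic2024}
T.~Tadi\'c, C.~Becker, and J.~Neville.
Node similarities under random projections: Limits and pathological cases.
arXiv:2404.10148, 2024.

\bibitem{wu2019}
F.~Wu, A.~Souza, T.~Zhang, C.~Fifty, T.~Yu, and K.~Weinberger.
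Simplifying graph convolutional networks.
In \emph{ICML}, 2019.

\bibitem{wu2024}
R.~Wu, G.~Fang, M.~Zhang, Q.~Pan, T.~Liu, and W.~Wang.
On provable privacy vulnerabilities of graph representations.
In \emph{NeurIPS}, 2024. arXiv:2402.04033.

\bibitem{zhou2026}
Z.~Zhou, B.~Han, X.~Li, J.~Yao, S.~Koyejo, and M.~K. Ng.
Beyond homophily: Towards generalized graph reconstruction attack and defense.
arXiv:2606.08067, 2026.

\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Write $k=\Delta^L$ and $\varepsilon=1/(3k^3)$, and note that $k\ge\Delta\ge10\log2>6$. Conditions (iii) and (ii) give
\[
d/\kappa(W)^2\ \ge\ 8k^3\sqrt{d\log n}\ \ge\ 144\,\Delta k^6\log n,
\]
which implies \eqref{eq:weak}. From now on we use only (i) and \eqref{eq:weak}.

Let $\Pi=I$ for $\mathsf{cos}$, and let $\Pi$ be the centering projection $I-J/d$ for $\mathsf{corr}$. Put
\[
M=W\Pi/\|W\Pi\|_F,\qquad Y=XM,\qquad Q=P^L,\qquad S=QYY^\top Q^\top.
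\]
In both cases $\mathsf{sim}(h_u,h_v)=S_{uv}/\sqrt{S_{uu}S_{vv}}$.

\medskip\noindent
\textit{Step 1: two events.} Given $X$, each degree is a sum of independent Bernoulli variables. Markov's inequality for $(3/2)^{D_{vv}}$, together with $\log\frac32>\frac25$, gives
\[
\mathbb P(D_{vv}+1>\Delta\mid X)\le\left(\tfrac32\right)^{1-\Delta}\prod_u\left(1+\tfrac12p_{uv}\right)\le\tfrac32\,n^{C_1/2-2C_2/5}\le\tfrac32\,n^{-4}.
\]
Next, $\|W\Pi\|_{\op}\le\sigma_{\max}(W)$ and $\|W\Pi\|_F^2\ge\sigma_{\min}(W)^2\|\Pi\|_F^2\ge\sigma_{\min}(W)^2d/2$. So \eqref{eq:weak} gives $\|M\|_{\op}^{-2}\ge432k^6\log n$. By Lemma~\ref{lem:gauss} below, each entry of $YY^\top-I$ exceeds $\varepsilon$ in absolute value with probability at most $2n^{-6}$.

Take a union bound over the $n$ degrees and over the $n^2$ entries for each of the two choices of $\Pi$. Except with probability at most $\frac32n^{-3}+4n^{-4}\le2n^{-2}$, we have
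\begin{equation}\label{eq:good}
D_{vv}+1\le\Delta\quad\text{and}\quad|(YY^\top-I)_{uv}|\le\varepsilon\qquad\text{for all }u,v.
\end{equation}
The rest of the proof is deterministic and assumes \eqref{eq:good}.

\medskip\noindent
\textit{Step 2: the output of the attack.} Let $K=QQ^\top$. Since $Q$ is stochastic, each entry of $S-K=Q(YY^\top-I)Q^\top$ is a weighted average of entries of $YY^\top-I$. Therefore
\begin{equation}\label{eq:gram}
|S_{uv}-K_{uv}|\le\varepsilon\qquad\text{for all }u,v.
\end{equation}

The $(u,v)$ entries of $P$ and $P^\top$ are at least $1/\Delta$ if $\dist(u,v)\le1$, and are zero otherwise. Let $B$ be a product of $m$ factors, each equal to $P$ or $P^\top$. Expanding $B_{uv}$ as a sum over $m$-step walks, which may pause at a node, gives
\begin{equation}\label{eq:gap}
B_{uv}\ge\Delta^{-m}\ \text{ if }\dist(u,v)\le m,\qquad B_{uv}=0\ \text{ otherwise}.
\end{equation}
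The diagonal entry $K_{uu}=\sum_wQ_{uw}\cdot Q_{uw}$ is a weighted average of positive entries of $Q$, so \eqref{eq:gap} with $B=Q$ places it in $[k^{-1},1]$. Now \eqref{eq:gram} and \eqref{eq:gap} with $B=K$ yield
\begin{align*}
\dist(u,v)\le2L&\ \Longrightarrow\ \mathsf{sim}(h_u,h_v)\ge\frac{k^{-2}-\varepsilon}{1+\varepsilon}=\frac{3k-1}{3k^3+1}\ge\frac1{2k^2}=\tau,\\
\dist(u,v)>2L&\ \Longrightarrow\ \mathsf{sim}(h_u,h_v)\le\frac{\varepsilon}{k^{-1}-\varepsilon}=\frac1{3k^2-1}<\frac1{2k^2}=\tau.
\end{align*}
This proves \eqref{eq:exact}.

\medskip\noindent
\textit{Step 3: counting.} By \eqref{eq:exact} every edge is reported, so $\fnr(\tau)=0$. By \eqref{eq:gap} with $B=P^{2L}$, each reported pair has an entry of at least $k^{-2}$ in $P^{2L}$. The entries of this matrix sum to $n$, so the number $N$ of reported ordered pairs is at most $nk^2$. If $a$ is the number of ordered pairs with $A_{uv}=1$, then $a\le N\le n^2$ and
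\[
\fpr(\tau)=\frac{N-a}{n^2-a}\le\frac N{n^2}\le\frac{k^2}n.
\]
(If diagonal pairs are left out of the rates, replace $a$ by $a+n$.) Finally, the ROC curve is nondecreasing and has height one at $\fpr(\tau)$, so $\auc\ge1-\fpr(\tau)$. This proves \eqref{eq:rates}.\qed

\subsection*{Supporting lemma}

\begin{lemma}\label{lem:gauss}
Let $X\in\mathbb R^{n\times d}$ have independent $N(0,1)$ entries. Let $M\in\mathbb R^{d\times d}$ be fixed with $\|M\|_F=1$, and put $r=\|M\|_{\op}^{-2}$. For $0<\varepsilon\le1$ and all $u,v$,
\[
\mathbb P\left(|(XMM^\top X^\top-I)_{uv}|>\varepsilon\right)\le2e^{-r\varepsilon^2/8}.
\]
\end{lemma}

\begin{proof}
By rotation invariance we may assume $MM^\top=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where $0\le\lambda_i\le1/r$ and $\sum_i\lambda_i=1$. The entry in question is then $Z=\sum_i\lambda_i\xi_i$, where the variables $\xi_i=X_{ui}X_{vi}-I_{uv}$ are independent. For $|s|\le\frac14$, Gaussian integration gives
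\[
\log\mathbb E\,e^{s\xi_i}=
\begin{cases}
-s-\frac12\log(1-2s),&u=v,\\[2pt]
-\frac12\log(1-s^2),&u\ne v.
\end{cases}
\]
Both expressions are at most $2s^2$, because $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$. Take $t=r\varepsilon/4$, so that $t\lambda_i\le\frac14$. Since $\sum_i\lambda_i^2\le1/r$, Markov's inequality gives, for either sign,
\[
\mathbb P(\pm Z>\varepsilon)\le\exp\left(-t\varepsilon+2t^2/r\right)=e^{-r\varepsilon^2/8}.\qedhere
\]
\end{proof}

\end{document}
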